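# Certifying Two-Level Conformal Votes Against Data Poisoning: A Square Law, Tight under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

`JointCP` protects conformal prediction (CP) from data poisoning by a two-level vote in which $m_1$ models share the same calibration splits. Its data-specific certificate lets the adversary spend the whole calibration budget again on every model. We study how far an efficient certificate can improve on this in the worst case. Suppose that, in the black-box threat model with equal training and calibration budgets, changing a label's status takes a budget of at least $\gamma m_1$. The existing certificate may then certify no positive budget, even for $\gamma=1/4$. We give a linear program that always proves a lower bound of $(C-o(1))\gamma^2m_1$ as $\gamma\to0$. For significance level $\epsilon\le1/2$ and aggregation parameter $\alpha$, the constant is $C=\alpha/\lceil1/\epsilon\rceil$ for labels in the prediction set and $C=\alpha/(2\alpha-2)$ for the others. Assuming the Small-Set Expansion Hypothesis and P ≠ NP, no polynomial-time certificate improves either constant. Assuming only P ≠ NP, none approximates the budget for included labels within a constant factor below $\lceil1/\epsilon\rceil$.

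## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns a model's scores into a set of labels that contains the truth with prescribed probability. Poisoned training or calibration samples can remove the true label from this set or add false ones. Certified defenses limit such changes by splitting the data and voting (Levine & Feizi, 2021; Scholten & Günnemann, 2025).

`JointCP` (Anonymous, 2027) votes twice. Each of $m_1$ models votes over the same $m_2$ calibration splits, and the models then vote among themselves. Theorem 3.3 of that paper, which underlies its data-specific certified coverage and set size, asks of each model separately whether the calibration budget could flip it. A real adversary must use one poisoned calibration set against all the models. How much of this unused robustness can be certified efficiently?

We answer this question in terms of the *breaking budget* $R$. It is the least $c$ for which $c$ training edits and $c$ calibration edits can change a label's status, when poisoned models and samples behave arbitrarily. Throughout, $\epsilon\in(0,1/2]$ and $\alpha>1$ are fixed rationals.

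**(Improved certificate).** *(i)* At $\alpha=2$, the existing certificate can fail at budget 1 although $R>m_1/4$. *(ii)* Our certificate, `SharedCert`, always proves a lower bound of order $\epsilon R^2/m_1$ for included labels and $R^2/m_1$ for excluded labels.

**(Lower bounds).** *(i)* For included labels, approximating $R$ within any constant factor below $\lceil1/\epsilon\rceil$ is NP-hard. *(ii)* Under the Small-Set Expansion Hypothesis (SSEH) and P ≠ NP, the square law is optimal, including its leading constant as $R/m_1\to0$. Both bounds persist for a certifier with white-box access to logistic models.

Our contributions are:

- a polynomial-time certificate that accounts for shared calibration data;
- a conditional lower bound that matches its leading constant;
- a resulting separation between certifying coverage and certifying set size. At the defaults of `JointCP` ($\alpha=2$, $\epsilon=0.05$), the two constants are $1/10$ and $1$.

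## 2 Background and Problem Setup

### 2.1 JointCP

Fix a test input $x^{te}$, a label $y$, and any randomness in the scores.

**(1) Scores.** Model $i$ is trained on the $i$-th of $m_1$ disjoint training splits. Let $a_{ij}=1$ if it scores calibration sample $j$ at least as high as $(x^{te},y)$, and let $a_{ij}=0$ otherwise. We call $(a_{ij})$ the *table*. Its columns are partitioned into $m_2$ calibration splits.

**(2) Individual CPs.** Suppose split $k$ has $n_k$ columns, in which row $i$ has $N^1_{ik}$ ones and $N^0_{ik}$ zeros. The predictor $CP_{i,k}$ accepts $y$ when its p-value exceeds $\epsilon$. Equivalently, it accepts when the following margin is positive:

$$M_{ik}=1+N^1_{ik}-\epsilon(n_k+1)=(1-\epsilon)(n_k+1)-N^0_{ik}.\tag{1}$$

**(3) Aggregation.** A model accepts $y$ if at least $m_2/\alpha$ of its CPs do. The label is *included* if at least $m_1/\alpha$ models accept it, and *excluded* otherwise.

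A CP or model *agrees* if its decision equals the clean status of $y$, and otherwise it *dissents*. A model dissents exactly when at least $t$ of its CPs do. The status changes exactly when at least $K$ models dissent. Table 1 gives these thresholds and our other notation. In both cases $m_1-K\le\theta m_1$, $t\ge(1-\theta)m_2$ and $\kappa\ge2$.

Table 1: Notation for the two statuses.

| | Included (coverage) | Excluded (set size) |
|---|---|---|
| $t$ | $m_2-\lceil m_2/\alpha\rceil+1$ | $\lceil m_2/\alpha\rceil$ |
| $K$ | $m_1-\lceil m_1/\alpha\rceil+1$ | $\lceil m_1/\alpha\rceil$ |
| $\theta$ | $1/\alpha$ | $1-1/\alpha$ |
| $\rho$ | $\epsilon$ | $1-\epsilon$ |
| $\kappa=\lceil1/\rho\rceil$ | $\lceil1/\epsilon\rceil$ | $2$ |
| *supporting* entry | $1$ | $0$ |
| *hostile* column | all zeros | all ones |

### 2.2 Threat Model

**Adversary:** We use the black-box model in which `JointCP` is certified.

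- **Knowledge.** The adversary knows the table.
- **Capability.** It makes at most $c_{cal}$ edits. Each deletes a column, replaces a column, or inserts a column into a split of its choice. New columns are arbitrary. It also overwrites the votes of at most $c_{tr}$ models, since one training edit affects one model.
- **Objective.** It aims to change the status of $y$.

The breaking budget $R$ is the least integer $c$ for which it succeeds with $c_{tr}=c_{cal}=c$. Thus $1\le R\le K\le m_1$.

**Defender:** A *certificate* is a deterministic algorithm that outputs a number $\widehat R\le R$ on every table. All budgets below $\widehat R$ are then safe.

## 3 SharedCert: One Calibration Attack for All Models

### 3.1 Overview

We record only how many edits each split receives, and relax that allocation to a linear program (LP). Discarding the identity of the edited samples costs a factor $\kappa$. The relaxation costs a factor of order $m_1/R$. Section 4 shows that, under SSEH, an efficient certificate must pay both.

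### 3.2 SharedCert

**(1) Individual costs.** Let $g_{ik}$ be the least integer $g\ge0$ such that shifting $M_{ik}$ by $g$ toward dissent makes $CP_{i,k}$ dissent. Let $r_i$ be the sum of the $t$ smallest values among $g_{i1},\dots,g_{im_2}$.

**(2) Joint allocation.** For an integer $c\ge0$, let $V(c)$ be the maximum of $\sum_i d_i$ over variables $d_i,f_{k,b}\in[0,1]$ satisfying

$$
\begin{aligned}
&1=f_{k,0}\ge f_{k,1}\ge\dots\ge f_{k,c}\quad\text{for all }k,\qquad \sum_k\sum_{b=1}^c f_{k,b}\le c,\\
&\sum_k\min\{f_{k,g_{ik}},d_i\}\ge t\,d_i\quad\text{for all }i,\qquad d_i=0\quad\text{if }r_i>c.
\end{aligned}\tag{2}
$$

We set $f_{k,b}=0$ for $b>c$. The variable $f_{k,b}$ represents "split $k$ receives at least $b$ edits", and $d_i$ represents "model $i$ dissents".

**(3) Certification.** Certify $(c_{tr},c_{cal})$ if $c_{tr}+V(c_{cal})<K$. Output $\widehat R=\min\{c:c+V(c)\ge K\}$.

### 3.3 Certification Guarantee

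*Proofs are in Appendix B.*

**Theorem 3.1** (Guarantee of `SharedCert`). *`SharedCert` runs in polynomial time, and every budget pair it certifies is safe. Moreover:*

*(a) On every table, $R^2/(7\kappa m_1)\le\widehat R\le R$.*

*(b) For every $\eta\in(0,1)$ there is $\gamma_0=\gamma_0(\eta,\theta)>0$ such that, for $0<\gamma\le\gamma_0$,*

$$R\ge\gamma m_1\quad\Longrightarrow\quad\widehat R\ge(1-\eta)\frac{\gamma^2m_1}{\theta\kappa}.$$

**Remark:** If the true budget is a constant fraction of $m_1$, so is the certified one. The guarantee does not depend on the number or sizes of the calibration splits.

### 3.4 Comparison with the Model-by-Model Certificate

The argument of Anonymous (2027, Theorem 3.3) gives the test

$$c_{tr}+|\{i:r_i\le c_{cal}\}|<K.\tag{3}$$

Here we count only flips in the harmful direction, which strengthens their test, and we resolve exact ties as in Section 2.1. By the last constraint in (2), `SharedCert` certifies whatever (3) does.

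**Proposition 3.2** (Unbounded gap). *Let $\alpha=2$. For every odd $m\ge3$ there is a table with $m_1=m_2=m$ and an included label for which (3) fails at $c_{cal}=1$, while $\widehat R=R>m/4$.*

The example has no ties, so it also applies to the original form of the test.

## 4 Limits of Efficient Certification

**Theorem 4.1** (The factor $\kappa$). *Fix a status, a rational $\gamma\in(0,1-\theta)$ and $\eta>0$. Given a table of that status with $m_1=m_2=m$ and equal split sizes, it is NP-hard to distinguish*

$$R\ge\gamma m\qquad\text{from}\qquad R\le(1+\eta)\frac{\gamma m}{\kappa}.$$

**Remark:** At $\epsilon=0.05$, every polynomial-time certificate for included labels loses a factor of nearly 20 on some table, unless P = NP.

SSEH (Raghavendra & Steurer, 2010) asserts that for every $\eta>0$ there is $\mu>0$ making the following problem NP-hard. Given a regular graph, decide whether some set of a $\mu$ fraction of the vertices has edge expansion at most $\eta$, or every such set has expansion at least $1-\eta$.

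**Theorem 4.2** (The square law). *Assume SSEH. In the setting of Theorem 4.1, it is NP-hard to distinguish*

$$R\ge\gamma m\qquad\text{from}\qquad R\le(1+\eta)\frac{\gamma^2m}{\kappa(\theta+\gamma)}.$$

Let $\Phi(\gamma)$ be the supremum of the $\varphi$ for which some polynomial-time certificate outputs at least $\varphi m_1$ on all tables of the given status with $R\ge\gamma m_1$.

**Corollary 4.3** (Optimal constant). *Assume SSEH and P ≠ NP. For rational $\gamma\in(0,1-\theta)$,*

$$\frac{\gamma^2}{7\kappa}\le\Phi(\gamma)\le\frac{\gamma^2}{\kappa(\theta+\gamma)},\qquad\text{and}\qquad\Phi(\gamma)=(1+o(1))\frac{\gamma^2}{\theta\kappa}\quad\text{as }\gamma\to0.$$

**Remark:** The cheap attacks in both theorems only replace calibration samples. As a result, both theorems also hold for the actual breaking budget of explicitly given logistic models (Appendix B.5).

## 5 Related Work

**Certified defenses.** Partition aggregation is due to Levine & Feizi (2021). Scholten & Günnemann (2025) adapt it to CP with one vote over prediction sets. Mohgaonkar et al. (2026) sharpen partition certificates under label poisoning using white-box information. Dubey et al. (2026) exploit the fact that the same Byzantine nodes act at calibration and at test time, but do not allow poisoned calibration data. We exploit the fact that the same poisoned samples act on all models.

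**Hardness of certification.** Weng et al. (2018) use set cover to prove inapproximability of test-time robustness for ReLU networks. Chen et al. (2022) formulate the certification of bagging over many test points as an NP-hard integer program. Our problem concerns one label at one test point. We know of no earlier approximation guarantee or lower bound for it.

**Partial covering.** The problem is related to minimum $k$-union (Chlamtáč et al., 2017). The covering constraint in (2) expresses the knapsack-cover inequalities of Carr et al. (2000). Its use with scaled randomized rounding follows Bansal et al. (2010). Xie & Ahmed (2020) trade cost against violated covering constraints by a similar scaling.

Our first reduction follows the projection-game approach to covering (Feige, 1998) and decodes through a maximal disjoint family, as in Dinur et al. (2005). The second uses Manurangsi's (2018) bisection theorem, his graph on hyperedges, and the standard idea of graph products. What we add is a construction that forces both losses at once inside a conformal vote, and an analysis matching their product.

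## 6 Conclusion

The model-by-model certificate of `JointCP` can be improved by an unbounded factor with a linear program. Under SSEH and P ≠ NP, the resulting square law is the limit of worst-case polynomial-time certification, including its leading constant for small $R/m_1$.

## A Prerequisites

The *density* of a subset is its size divided by the size of the ambient set.

### A.1 Tools for the Certificate

**Lemma 1** (Edits). *Making $CP_{i,k}$ dissent takes at least $g_{ik}$ edits to split $k$. Inserting $\kappa b$ hostile columns into that split makes every $CP_{i,k}$ with $g_{ik}\le b$ dissent.*

*Proof.* By (1), an edit changes a margin by at most 1. A hostile insertion moves every margin in the split by $\rho$ toward dissent, and $\kappa\rho\ge1$. □

Given a feasible solution of (2) and $\Lambda\ge1$, draw independent integers $B_k\in\{0,\dots,c\}$ with

$$\Pr[B_k\ge b]=\min\{1,\Lambda f_{k,b}\}.$$

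Insert $\kappa B_k$ hostile columns into split $k$. This uses $\kappa B$ edits, where $B=\sum_kB_k$ satisfies $\mathbb EB\le\Lambda c$. Let $P_i$ be the probability that model $i$ agrees afterwards.

**Lemma 2** (Rounding). *If $d_i>0$, then $P_i\le1/(\Lambda d_i)$. If $\Lambda d_i\ge2$, then $P_i\le e^{-\Lambda d_i/8}$.*

*Proof.* Write $z_k=f_{k,g_{ik}}$, $S=\{k:\Lambda z_k\ge1\}$ and $t'=t-|S|$. By Lemma 1, the CPs of model $i$ indexed by $S$ always dissent. So $P_i=0$ if $t'\le0$.

Otherwise, (2) gives $\sum_{k\notin S}z_k\ge t'd_i$. Let $Z$ count the $k\notin S$ with $B_k\ge g_{ik}$. It is a sum of independent indicators with mean $\mu\ge\Lambda d_it'$, and $P_i\le\Pr[Z+1\le t']$. Now

$$\mathbb E\frac1{Z+1}=\int_0^1\mathbb E s^Z\,ds\le\int_0^1e^{-\mu(1-s)}\,ds\le\frac1\mu.$$

Markov's inequality gives $P_i\le t'/\mu\le1/(\Lambda d_i)$. If $\Lambda d_i\ge2$, then $t'\le\mu/2$, and Chernoff's bound gives $P_i\le e^{-\mu/8}\le e^{-\Lambda d_i/8}$. □

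### A.2 Tools for the Lower Bounds

A *projection game* consists of a bipartite graph on $(W,Z)$, alphabets $\Sigma_W,\Sigma_Z$, and a map $\phi_{wz}:\Sigma_W\to\Sigma_Z$ for each edge. Its value is the maximum, over labelings $\sigma$, of the fraction of edges with $\phi_{wz}(\sigma(w))=\sigma(z)$.

**Fact 1** (Feige et al., 2002; Raz, 1998). *For every $\xi>0$ and every sufficiently large constant $r$, there is a polynomial-time map from 3SAT formulas to projection games with these properties. The graph is simple and biregular, $|\Sigma_W|=6^r$, $|\Sigma_Z|=3^r$, and every projection is exactly $2^r$-to-one. The value is 1 for satisfiable formulas and at most $\xi$ otherwise.*

This is the $r$-fold repetition of the edge–vertex game for gap 3-coloring of 5-regular graphs.

**Fact 2** (Manurangsi, 2018). *Assume SSEH. For every $\delta>0$ it is NP-hard to distinguish the following cases for a hypergraph. (Yes) Some bisection of the vertices has at least a $1/2-\delta$ fraction of the hyperedges inside each side. (No) Every set of at most half the vertices contains at most a $\delta$ fraction of the hyperedges.*

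**Hitting systems.** A *$\beta$-system* has a set $\mathbb L$ of rows, a set $\mathbb B$ of blocks, and a ground set $\Omega$. Each row is incident to at least one block. Each incident pair $(u,v)$ carries a set $A_{uv}\subseteq\Omega$ of density exactly $\beta>0$.

For $I\subseteq\mathbb L$, let $\tau_v(I)$ be the least size of a subset of $\Omega$ that meets $A_{uv}$ for every $u\in I$ incident to $v$. The system is

- *$(p,q)$-weak* if some $I$ of density at least $p$ has $\tau_v(I)\le q$ on average over $v$;
- *$\delta$-strong* if every $I$ of density at least $\delta$ has $\tau_v(I)\ge\kappa$ for all but at most a $\delta$ fraction of the blocks.

**Lemma 3** (Base system). *Fix $\delta\in(0,1)$ and $\beta=1-3^{-\ell}$ with $\ell\ge1$ an integer. There is a polynomial-time map from 3SAT formulas to $\beta$-systems with constant $|\Omega|$ such that:*

- *for satisfiable formulas, some $I_0$ of density $\beta$ has $\tau_v(I_0)\le1$ for all $v$;*
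- *for unsatisfiable formulas, the system is $\delta$-strong.*

*Proof.* Choose an integer $D$ with $2(1-(1-\beta)^\kappa)^D<\delta/2$, and let $b=\lceil8/\delta^3\rceil$. Apply Fact 1 with $\xi<\delta^2/(8D\kappa^2)$ and $r\ge\ell$.

The rows are the triples $(j,z,A)$, where $j\in[b]$, $z\in Z$, and $A\subseteq\Sigma_Z$ has density $\beta$. The blocks are the tuples $\mathbf w\in W^b$, and $\Omega=\Sigma_W^b$. Row $(j,z,A)$ is incident to $\mathbf w$ when $z$ is adjacent to $w_j$. The pair carries the set

$$\{\omega\in\Omega:\phi_{w_jz}(\omega_j)\in A\}.$$

This has density $\beta$ because the fibers of each projection have equal size.

*Satisfiable case.* Take a labeling $\sigma$ satisfying all edges, and let $I_0=\{(j,z,A):\sigma(z)\in A\}$. In block $\mathbf w$, the element $(\sigma(w_1),\dots,\sigma(w_b))$ lies in all the required sets.

*Unsatisfiable case.* Suppose that $I$ has density at least $\delta$ and that more than a $\delta$ fraction of the blocks are *cheap*, meaning $\tau_{\mathbf w}(I)<\kappa$. Fix a minimum hitting set $H_{\mathbf w}$ for each cheap block. Call $(j,z)$ *heavy* if $I_{j,z}=\{A:(j,z,A)\in I\}$ has density at least $\delta/2$. At least a $\delta/2$ fraction of the pairs are heavy.

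Draw $\mathbf w$ and $j$ uniformly, and then a uniform neighbor $z$ of $w_j$. By biregularity, $(j,z)$ is uniform. Its conditional probability of being heavy, given $\mathbf w$, is an average of $b$ independent $[0,1]$ variables, and has mean at least $\delta/2$. By Chebyshev's inequality, it is below $\delta/4$ with probability at most $4/(b\delta^2)\le\delta/2$. Hence

$$\Pr[\mathbf w\text{ is cheap and }(j,z)\text{ is heavy}]\ge\delta^2/8.\tag{4}$$

Fix a heavy $(j,z)$. Each cheap $\mathbf w$ with $w_j$ adjacent to $z$ defines

$$T_{\mathbf w}=\{\phi_{w_jz}(\omega_j):\omega\in H_{\mathbf w}\}.$$

This set has fewer than $\kappa$ elements and meets every member of $I_{j,z}$. In particular, it is nonempty.

We claim that no $D$ of these sets are pairwise disjoint. A random set containing each symbol independently with probability $\beta$ would meet all $D$ with probability at most $(1-(1-\beta)^\kappa)^D$. For a uniform set of density exactly $\beta$, the probability is at most twice this. Indeed, the event is increasing, and a binomial variable with integer mean reaches its mean with probability at least $1/2$. By the choice of $D$, this contradicts heaviness.

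The union $Q_{j,z}$ of a maximal disjoint subfamily therefore has at most $D\kappa$ elements and meets every $T_{\mathbf w}$.

Now label the game at random. Choose $j$ uniformly. Each $w\in W$ draws a uniform block with $w_j=w$. If the block is cheap and $H_{\mathbf w}\ne\emptyset$, then $w$ takes the $j$-th coordinate of a uniform element of $H_{\mathbf w}$. Each $z$ with $(j,z)$ heavy takes a uniform element of $Q_{j,z}$. The remaining labels are arbitrary.

On the event in (4), the edge $w_jz$ is satisfied with probability at least $1/(D\kappa^2)$. The game thus has value at least $\delta^2/(8D\kappa^2)>\xi$, a contradiction. □

**Lemma 4** (Product system). *Assume SSEH. Fix $\beta$ as in Lemma 3, integers $s\ge1$ and $1\le j\le2^s$, and $0<\delta<3^{-s}$. There is a polynomial-time map from 3SAT formulas to $\beta$-systems with constant $|\Omega|$ that are*

- *$\big(\beta j(\tfrac12-\delta)^s,\ j(\tfrac12+\delta)^s\big)$-weak for satisfiable formulas;*
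- *$3^s\delta$-strong for unsatisfiable formulas.*

*Proof.* From the same formula, build the system of Lemma 3 and the hypergraph of Fact 2, the latter with parameter $\delta/2$. Let $\mathcal E$ be the set of hyperedges. For $J\subseteq\mathcal E$, let $N(J)$ be the set of hyperedges that intersect some member of $J$.

In the Yes case, the two sides of the bisection contain disjoint families $J_0,J_1$, each of density at least $1/2-\delta$. No member of one intersects a member of the other. So $N(J_0)$ and $N(J_1)$ have density at most $1/2+\delta$.

In the No case, let $J$ have density at least $\delta$. The families $J$ and $\mathcal E\setminus N(J)$ cover disjoint vertex sets, so one of them has density at most $\delta/2$. It must be the second. Thus $N(J)$ has density at least $1-\delta$.

A *product step* replaces a system by one with rows $\mathcal E\times\mathbb L$ and blocks $\mathcal E\times\mathbb B$. Row $(e',u)$ is incident to block $(e,v)$ if $e'\cap e\ne\emptyset$ and $u$ is incident to $v$. The pair carries $A_{uv}$. Each hyperedge intersects itself, so the result is again a $\beta$-system. Apply $s$ such steps.

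*Satisfiable case.* Let $I$ be the union of $J_{b_1}\times\dots\times J_{b_s}\times I_0$ over $j$ distinct strings $b\in\{0,1\}^s$. Its density is at least $\beta j(1/2-\delta)^s$. Every block has $\tau(I)\le1$. Moreover, $\tau(I)=0$ outside the union of the sets $N(J_{b_1})\times\dots\times N(J_{b_s})\times\mathbb B$, which has density at most $j(1/2+\delta)^s$.

*Unsatisfiable case.* It suffices to show that, for $\delta'\ge\delta$, one step turns a $\delta'$-strong system into a $3\delta'$-strong one. Let $I$ have density at least $3\delta'$, with fibers $I^u=\{e':(e',u)\in I\}$. The set $U$ of rows whose fiber has density at least $\delta'$ has density at least $2\delta'$.

Put $U_e=\{u\in U:e\in N(I^u)\}$. Each $u\in U$ is absent from $U_e$ for at most a $\delta'$ fraction of the $e$. By Markov's inequality, $|U_e|\ge|U|/2$ for all but a $2\delta'$ fraction of the $e$. For each such $e$, the set $U_e$ has density at least $\delta'$. Hence $\tau_{(e,v)}(I)\ge\tau_v(U_e)\ge\kappa$ for all but a $\delta'$ fraction of the $v$. □

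**Lemma 5** (Embedding in `JointCP`). *Fix a status, $\beta\in(\rho,1)$, and rationals $\gamma>0$ and $\delta\in(0,1/2]$ with $\theta+\gamma\le1-\delta$. From a $\beta$-system one can build, in polynomial time, a table of that status with $m_1=m_2=m$ and equal split sizes such that:*

*(i) if the system is $(p,q)$-weak with $p>(\gamma+\theta\delta)/(\theta+\gamma)$, then at most $q\gamma m/(\kappa(1-\delta))$ column replacements change the status;*

*(ii) if the system is $\delta$-strong, then $R\ge\gamma m$.*

*Proof.* Choose a polynomially bounded $m$ such that

$$\ell_1=\frac{(\theta+\gamma)m}{1-\delta}\qquad\text{and}\qquad\ell_2=\frac{\gamma m}{\kappa(1-\delta)}$$

are multiples of $|\mathbb L|$ and $|\mathbb B|$, respectively. Then $\ell_1\le m$ and $\ell_2\le\gamma m\le t$.

Use $\ell_1$ *live* models, with equally many copies of each row. The other models are *idle*. Use $\ell_2$ *live* splits, with equally many copies of each block, together with $t-\ell_2$ *idle* splits and $m-t$ *frozen* splits.

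Let $h$ be a multiple of $\beta|\Omega|$ with $h/\rho$ an integer. Every split has $n=h/\rho-1$ columns in the included case and $n=h/\rho-2$ in the excluded case. Take $h=O(m+|\Omega|)$ large enough that $h/\beta\le n$ and $\epsilon(n+1)>m+1$. By (1):

1. A CP with no supporting entries dissents. A CP with only supporting entries agrees after any $m$ edits.
2. A CP with exactly $h$ supporting entries has margin $1$ in the included case and $-\rho$ in the excluded case. It agrees, but dissents once one of these $h$ columns is replaced by a hostile column.
3. Such a CP still agrees if those $h$ columns are untouched and the split has at most $n+\kappa-1$ columns. Its margin is then at least $1-\epsilon(\kappa-1)>0$ in the included case, and at most $-\rho+\rho=0$ in the excluded case.

In each live split, assign $h/(\beta|\Omega|)$ columns to each element of $\Omega$. This uses $h/\beta\le n$ columns. If $u$ is incident to $v$, a copy of $u$ has supporting entries in a copy of $v$ at exactly the $h$ columns assigned to $A_{uv}$. Live models have only supporting entries in frozen splits. No other entry is supporting.

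Each live model agrees on all frozen splits and on at least one live split, so it agrees. Since $\ell_1>\theta m$, the table has the prescribed status.

*(i)* Let $I$ witness weakness. In each copy of $v$, take a hitting set of size $\tau_v(I)$. For each of its elements, replace one assigned column by a hostile column. This takes at most $q\ell_2$ edits. Every copy of a row in $I$ now dissents on all $t$ live and idle splits. At most $(1-p)\ell_1<\theta m$ models agree, so the status changes.

*(ii)* Suppose an attack succeeds with both budgets below $\gamma m$. At most $\theta m$ models agree afterwards. So the calibration edits alone make more than $\ell_1-\theta m-\gamma m=\delta\ell_1$ live models dissent. The rows they copy form a set $I$ of density at least $\delta$.

By item 1, these models still agree on all frozen splits. They must therefore dissent on every live split. Suppose a copy of $v$ receives $e<\kappa$ edits. By item 3, the elements whose columns were deleted or replaced meet $A_{uv}$ for every incident $u\in I$. Hence $\tau_v(I)\le e<\kappa$.

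Since the system is $\delta$-strong, at least $(1-\delta)\ell_2$ splits receive $\kappa$ or more edits. The total is at least $\gamma m$, a contradiction. □

## B Proofs

### B.1 Proof of Theorem 3.1

The running time is treated in Appendix C.

*Soundness.* Take a successful attack that makes $e_k$ edits to split $k$. Set $f_{k,b}=\mathbf 1[e_k\ge b]$. Set $d_i=1$ if model $i$ dissents on the edited table before any votes are overwritten, and $d_i=0$ otherwise.

By Lemma 1, $d_i=1$ implies that $e_k\ge g_{ik}$ for at least $t$ splits, and hence $r_i\le c_{cal}$. This solution is feasible in (2) with $c=c_{cal}$. Therefore $c_{tr}+V(c_{cal})\ge K$. In particular, $\widehat R\le R$.

For the lower bounds on $\widehat R$, let $c=\widehat R$. We have $c\ge1$, since $V(0)$ counts only models that already dissent. Round an optimal solution, which satisfies $\sum_id_i\ge K-c$, as in Appendix A.1.

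*(a)* If $\kappa c>m_1$, the claim follows from $R\le m_1$. Otherwise take $\Lambda=\sqrt{m_1/(\kappa c)}\ge1$. Let $Y$ be the sum of $d_i$ over the models that agree after rounding. Lemma 2 gives $\mathbb EY\le m_1/\Lambda$. So some outcome has

$$Y+\kappa B\le m_1/\Lambda+\kappa\Lambda c=2\sqrt{\kappa cm_1}.$$

At least $K-c-Y$ models dissent, so at most $c+Y$ overwritten votes complete the attack. Also $c\le\sqrt{\kappa cm_1}/\kappa\le\sqrt{\kappa cm_1}/2$. Thus $R\le\frac52\sqrt{\kappa cm_1}$, which proves (a).

*(b)* Suppose $c<(1-\eta)\gamma^2m_1/(\theta\kappa)$. Put $\zeta=\eta/3$ and $\Lambda=(1+\zeta)\theta/\gamma$, which is at least 4 for small $\gamma$. We claim that

$$P_i\le\frac{1-d_i}{1-1/\Lambda}+e^{-\Lambda/16}.\tag{5}$$

For $d_i\le1/\Lambda$, the right side is at least 1. For $1/\Lambda<d_i\le1/2$, use the first bound of Lemma 2 and $d_i(1-d_i)\ge\Lambda^{-1}(1-\Lambda^{-1})$. For $d_i>1/2$, use its second bound.

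Let $F$ count the models that agree after rounding. Summing (5) gives

$$\mathbb EF\le\frac{m_1-K+c}{1-1/\Lambda}+m_1e^{-\Lambda/16}.$$

The variables $B_k/c$ are independent and lie in $[0,1]$. By Chernoff's bound, the event $B\le(1+\zeta)\Lambda c$ fails with probability at most $\nu=e^{-\zeta^2\Lambda/3}$. Choose the outcome in this event that minimizes $F$. It satisfies $(1-\nu)F\le\mathbb EF$, and so $F\le\mathbb EF+m_1\nu$.

The number of calibration edits is

$$\kappa B<(1+\zeta)^2(1-\eta)\gamma m_1<\gamma m_1.$$

The number of votes still to be overwritten is

$$\max\{0,F-(m_1-K)\}\le c+\frac{\theta m_1+c}{\Lambda-1}+m_1(e^{-\Lambda/16}+\nu)\le\Big(\frac\gamma{1+\zeta}+O_{\eta,\theta}(\gamma^2)\Big)m_1.$$

For small $\gamma$, this too is below $\gamma m_1$. Hence $R<\gamma m_1$, which proves (b) by contraposition. □

### B.2 Proof of Proposition 3.2

Write $m=2s-1$, so that $K=t=s$. Give each split $n$ columns, where $\epsilon(n+1)>m+1$ is not an integer. For $i,k\le s$, row $i$ has $\lfloor\epsilon(n+1)\rfloor$ ones in split $k$ if $i=k$, and none otherwise. All entries with $i>s$ or $k>s$ are ones. Then $M_{ii}\in(0,1)$ for $i\le s$, and all other margins exceed $m$ in absolute value. Every model accepts.

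Each model $i\le s$ can be flipped by one edit to split $i$. So $r_i=1$ for $s$ models, and (3) fails at $c_{cal}=1$.

With at most $m$ edits, flipping model $i\le s$ requires an edit to split $i$, and no other model can be flipped. Thus $R=\lceil s/2\rceil>m/4$. For $c\le m$, program (2) forces $d_i\le f_{i,1}$ for $i\le s$ and $d_i=0$ otherwise. Hence $V(c)\le c$ and $\widehat R=R$. □

### B.3 Proof of Theorem 4.1

Choose a rational $\delta\in(0,1/2]$ with $\theta+\gamma\le1-\delta$ and $1/(1-\delta)\le1+\eta$. Choose $\beta=1-3^{-\ell}$ larger than both $\rho$ and $(\gamma+\theta\delta)/(\theta+\gamma)$. Lemma 3 gives a $(\beta,1)$-weak system for satisfiable formulas and a $\delta$-strong system otherwise. Apply Lemma 5. □

### B.4 Proofs of Theorem 4.2 and Corollary 4.3

Let $p_0=\gamma/(\theta+\gamma)$. Choose a dyadic number $j2^{-s}$ strictly between $p_0$ and $\min\{1,(1+\eta)p_0\}$. Then choose $\beta=1-3^{-\ell}>\rho$ with $\beta j2^{-s}>p_0$. For sufficiently small rational $\delta>0$, the number $\delta'=3^s\delta$ satisfies the hypotheses of Lemma 5, and

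$$\beta j(\tfrac12-\delta)^s>\frac{\gamma+\theta\delta'}{\theta+\gamma},\qquad\frac{j(\frac12+\delta)^s}{1-\delta'}\le(1+\eta)p_0.$$

Apply Lemma 4, and then Lemma 5 with $\delta'$. Satisfiable formulas give $R\le(1+\eta)p_0\gamma m/\kappa$. Unsatisfiable formulas give $R\ge\gamma m$. This proves Theorem 4.2.

A certificate with guarantee $\varphi>\gamma^2/(\kappa(\theta+\gamma))$ would distinguish these two cases for small $\eta$. This gives the upper bound in Corollary 4.3. Theorem 3.1 gives the lower bounds. □

### B.5 Realization by Logistic Models

Take inputs in $\mathbb R^m$, labels $\pm1$, and the score $1-\pi_y(x)$. Let training split $i$ consist of the sample $(\mathbf e_i,+1)$. Ridge-regularized logistic regression without an intercept returns a positive multiple of $\mathbf e_i$.

At $x^{te}=0$, every model gives the label $+1$ the score $1/2$. For any $a\in\{0,1\}^m$, the calibration sample $(\mathbf 1-2a,+1)$ therefore has column $a$. So every table and every column replacement is realizable, including the attack in Lemma 5(i).

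Conversely, every real attack is allowed by Section 2.2, so Lemma 5(ii) bounds the actual breaking budget from below. Both hardness theorems therefore hold for these models. □

## C Complexity Analysis

The values $g_{ik}$ and $r_i$ require one pass over the table and one sort per model. Each minimum in (2) can be replaced by a variable bounded above by both of its arguments. For $c\le m_1$, this gives an LP with $O(m_1m_2)$ variables and constraints. Since $V$ is nondecreasing, binary search finds $\widehat R$ with $O(\log m_1)$ such programs per test input and label. No additional model evaluations are needed.

## D Limitation

First, the results are worst-case statements, and we report no experiments. The hard tables need not resemble those arising from i.i.d. data. At $m_1=100$, $\alpha=2$ and $\epsilon=0.05$, the lower bound in Theorem 3.1(a) is below 1 for included labels. `SharedCert` is still sound there and at least as strong as (3).

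Second, the optimality of the square law rests on SSEH. Under P ≠ NP alone, we prove only the factor $\kappa$.

Third, the hard tables have calibration splits whose size grows linearly with $m$. We prove no lower bound for bounded split sizes.

Finally, the approximation guarantee compares against an adversary who may insert samples, as the threat model of `JointCP` allows. Soundness and both hardness theorems also hold when only replacements are allowed.
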